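# The Limits of Graph Partitioning by Black-Box Single Commodity Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparsest cut algorithm of Khandekar, Rao and Vazirani learns about its input only by asking for flows across bisections. Each request returns a routable matching or a sparse cut. We study all such black-box algorithms, with unlimited computation and against a worst-case flow routine. Even with $\exp(n^{1-\gamma})$ flows, for any fixed $\gamma>0$, the approximation ratio is $\Omega(\sqrt{\log n/\log\log n})$. More generally, for every $r$ between a large constant and $n$, the ratio with $e^{n/r}$ flows is $\Omega(\sqrt{\log r/\log\log r})$. This is nearly tight: for polynomially bounded integer weights, $\mathrm{poly}(n)\,e^{n/r}$ flows give ratio $O(\sqrt{\log r})$. The hard instances come from arithmetic quotients of products of hyperbolic planes.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

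**General Terms:** Algorithms, Theory

**Keywords:** sparse cut, single commodity max-flow, cut-matching game, query lower bound

## 1. INTRODUCTION

Khandekar, Rao and Vazirani [11] reduced the sparsest cut problem to $O(\log^2 n)$ maximum flow computations, losing a factor of $O(\log^2 n)$. Their algorithm proposes a bisection, and a flow routine either routes a matching across it or finds a sparse cut. The next bisection is computed from the matchings alone. This interaction is now called the cut-matching game [10].

Better choices of bisections reduce the ratio to $O(\log n)$ [14] and to $O(\log n/\log\log n)$ [16]. Two limits are also known. Orecchia, Schulman, Vazirani and Vishnoi [14] showed that the expansion of the union of the matchings cannot certify a ratio better than $\Omega(\sqrt{\log n})$. Sherman [15] showed that its spectral gap cannot certify a ratio better than $\Omega(\log n/\log\log n)$.

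Both limits concern one way of using the flows, which is to add them up. But each matching is routed separately. A cut is therefore proved large as soon as *one* matching crosses it heavily, whereas the union credits it only with the *average* crossing. For example, the proof in [14] exhibits a sparse cut among the $\log_2 n$ coordinate cuts of a hypercube, and an algorithm can rule out all of these with one flow each. So these results leave open what more flows, or a better use of them, could achieve. We know of no earlier lower bound for arbitrary algorithms with this access to the graph.

We show that the ratio stays near $\sqrt{\log n}$ until the number of flows is almost exponential, and that a constant ratio needs $2^{\Omega(n)}$ flows. We also give a nearly matching algorithm, whose own computation takes exponential time. Figure 1 compares the results.

| Source | Applies to | Flows | Ratio |
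|---|---|---|---|
| [11] | an algorithm | $O(\log^2 n)$ | $O(\log^2 n)$ |
| [14] | an algorithm | $O(\log^2 n)$ | $O(\log n)$ |
| [16] | an algorithm | $O(\log^2 n/\log\log n)$ | $O(\log n/\log\log n)$ |
| [14] | expansion of the union | any | $\Omega(\sqrt{\log n})$ |
| [15] | spectral gap of the union | any | $\Omega(\log n/\log\log n)$ |
| this paper | all black-box algorithms | $e^{\mathrm{polylog}\,n}$ | $\Omega(\sqrt{\log n/\log\log\log n})$ |
| this paper | all black-box algorithms | $e^{n/r}$ | $\Omega(\sqrt{\log r/\log\log r})$ |
| this paper | an algorithm | $O(n^3e^{n/r})$ | $O(\sqrt{\log r})$ |

**Figure 1:** Flows versus approximation ratio. For algorithms, flows are counted per guess of the expansion.

### 1.1 Related constructions

As in [14, 15], our flow routine returns a shortest matching in a metric whose Lipschitz functions are concentrated. We need in addition a random cut that crosses any given short matching lightly, except with *exponentially* small probability. This requires a concentrated space with almost $n$ nearly independent regions.

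The closest construction is due to Ebrahimnejad and Oveis Gharan [5]. To refute a conjecture of Steurer, they use high-dimensional expanders to build unit vectors that are nearly orthogonal on average, although any two linear-size subsets come within squared distance $(\log n)^{-1/4+o(1)}$. We need an object of this kind with exponent $1/2$, and we obtain it from arithmetic manifolds. Using a quotient to remove low frequencies follows Khot and Naor [12]. The random cut is a form of min-wise hashing [3], and hiding a set from an oracle is a standard technique (see [17]).

Our upper bound is a query analogue of the algorithm of Manurangsi and Trevisan [13], which reads the whole graph and achieves $O(\sqrt{\log r})$ in time $\mathrm{poly}(n)\,2^{n/r}$. Like theirs, it first removes correlations (compare [2, 6]) and then applies a local form of the theorem of Arora, Rao and Vazirani [1].

## 2. THE FLOW QUERY PROBLEM

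Let $G=(V,E,w)$ be a weighted undirected graph with an even number $n$ of vertices. The expansion of a cut is $\phi(U)=w(U,\overline U)/\min\{|U|,|\overline U|\}$, and $\phi(G)$ is the least expansion of a cut. Logarithms are natural.

A *fractional matching* $M$ puts nonnegative weights on pairs of vertices, with total at most 1 at each vertex. It is *perfect across* a bisection $S$ if every total is 1 and every pair of positive weight crosses $S$. Write $M(U)$ for the weight of the pairs separated by $U$. If the demands $M$ can be routed in $G$ with congestion $1/\alpha$, then

$$w(U,\overline U)\ge \alpha M(U)\quad\text{for every }U. \tag{1}$$

A *flow query* consists of a bisection $S$ and a number $\alpha>0$. An *oracle* for $G$ is any rule that answers as follows.

- If some fractional perfect matching across $S$ can be routed with congestion $1/\alpha$, it returns one.
- Otherwise it returns a cut of expansion less than $\alpha$. Such a cut exists by the max-flow min-cut theorem.

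This is the interface of Step 2 in [11, Section 3]. A *black-box algorithm* knows $V$ and learns about $G$ only through flow queries. It may be adaptive and randomized, its computation is unlimited, and it must work for every oracle. Algorithms that inspect the edges or the edge loads, such as the main algorithm of [15], are outside this model.

**THEOREM 2.1.** *There are constants $r_0$ and $C$ with the following property. Let $T\ge1$, put $L=\log(nT)$ and $r=n/L$, and suppose that $r\ge r_0$. Let*

$$\varepsilon=C\sqrt{\frac{\log\log\min\{r,L\}}{\log r}}.$$

*There is a random graph $G$ on $V$ with integer weights at most $n$, and an oracle for it, such that for every black-box algorithm making at most $T$ queries, with probability $1-O(1/\log n)$:*

- *$\phi(G)\le15\varepsilon$;*
- *the answers agree with those of a fixed oracle for a fixed graph of expansion 1;*
- *the cut that the algorithm outputs has expansion at least $1/2$.*

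**THEOREM 2.2.** *For $n\ge 64$, $2\le r\le n$ and $\alpha>0$, there is a deterministic black-box algorithm that makes $O(n^3e^{n/r})$ queries and*

- *either outputs a cut of expansion less than $\alpha$,*
- *or certifies that $\phi(G)\ge\alpha/O(\sqrt{\log r})$.*

For polynomially bounded integer weights, trying $O(\log n)$ powers of two for $\alpha$ turns Theorem 2.2 into an approximation algorithm. Hence, for $n^5\le T\le e^{cn}$ with $c$ a small constant, the best ratio achievable on these graphs with $T$ queries lies between

$$\Omega\Big(\sqrt{\log r/\log\log r}\Big)\quad\text{and}\quad O\big(\sqrt{\log r}\big),\qquad r=n/\log T.$$

## 3. THE LOWER BOUND

We give each vertex a set of measure one. The oracle matches vertices whose sets nearly coincide. The hidden cut consists of the vertices whose sets miss a random sample of points.

An *$(N,\varepsilon)$-system* is a finite set $I$ with a probability distribution $\mu$, together with sets $A_i$ $(i\in I)$ of measure 1 in a measure space $(\Omega,m)$. Put $D(i,j)=m(A_i\triangle A_j)$. We require two properties.

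- **Thinness.** For every $\omega\in\Omega$, we have $\mu\{i:\omega\in A_i\}\le1/N$.
- **Concentration.** Every $f:I\to\mathbb R$ that is 1-Lipschitz for $D$ has $\mathrm{Var}_\mu f\le\varepsilon^2$.

The *size* of the system is $1/\min_i\mu(i)$. The system is *on $V$* if $I=V$ and $\mu$ is uniform. Section 4 proves the following.

**THEOREM 3.1.** *There is a constant $C_1$ such that, for every power of two $d\ge2$ and every $N\ge1$, there is an $(N,C_1/\sqrt d)$-system of size at most $Nd^{C_1d}$.*

### 3.1 Analysis of the hidden cut

Fix an $(N,\varepsilon)$-system on $V$. The *length* of a fractional matching $M$ is $\sum_{\{u,v\}}M_{uv}D(u,v)$. Let $\Pi$ be a Poisson process on $\bigcup_vA_v$ with intensity $(\log2)\,m$, and set

$$U=\{v:\ A_v\text{ contains no point of }\Pi\}.$$

We need three facts.

**LEMMA 3.2.** *Every bisection $S$ has an integral perfect matching $M_S$ across it of length at most $\varepsilon n$.*

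**LEMMA 3.3.** *If a fixed fractional matching $M$ has length at most $\delta n$, then $\Pr[M(U)>3\delta n]\le e^{-\delta N}$.*

**LEMMA 3.4.** *For every fixed $Q\subseteq V$, we have $\Pr[\,|U\triangle Q|<n/4\,]\le4/N$.*

**PROOF OF LEMMA 3.2.** By Kantorovich duality and the integrality of bipartite matching, the least length equals $\sum_{v\in S}f(v)-\sum_{v\notin S}f(v)$ for some 1-Lipschitz $f$. Adding a constant to $f$ does not change this quantity, so assume that $f$ has mean zero. The length is then at most $\sum_v|f(v)|\le n\sqrt{\mathrm{Var}f}\le\varepsilon n$. □

**PROOF OF LEMMA 3.3.** Let $c(\omega)$ be the total weight of the pairs $\{u,v\}$ with $\omega\in A_u\triangle A_v$. Then $\int c\,dm\le\delta n$. Each such pair has an end whose set contains $\omega$, so thinness gives $c(\omega)\le n/N$.

If $U$ separates $u$ from $v$, then $\Pi$ meets $A_u\triangle A_v$. Hence $M(U)\le Y$, where $Y=\sum_{\omega\in\Pi}c(\omega)$. Since $e^t-1\le2t$ on $[0,1]$, the exponential formula for Poisson processes gives

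$$\mathbb E\,e^{NY/n}=\exp\Big(\log2\int(e^{Nc/n}-1)\,dm\Big)\le e^{2\delta N}.$$

Markov's inequality finishes the proof. □

**PROOF OF LEMMA 3.4.** Each vertex lies in $U$ with probability $1/2$, so $|U\triangle Q|$ has mean $n/2$. Put $a_{uv}=m(A_u\cap A_v)\in[0,1]$. The events $u\in U$ and $v\in U$ have covariance $(2^{a_{uv}}-1)/4$, which lies in $[0,a_{uv}/4]$. Thinness gives $\sum_va_{uv}\le n/N$ for each $u$. The variance of $|U\triangle Q|$ is therefore at most $n^2/(4N)$, and Chebyshev's inequality applies. □

### 3.2 Choosing the parameters

**LEMMA 3.5.** *Suppose that an $(N,\varepsilon)$-system of size $s$ exists.*

*(a) For every integer $k\ge1$ there is an $(N,\varepsilon/\sqrt k)$-system of size $s^k$.*

*(b) If $s\le n$, there is an $(N/2,\sqrt2\,\varepsilon)$-system on $V$.*

**PROOF.** (a) Use $I^k$ with the product distribution, and $k$ disjoint copies of $\Omega$, each with measure $m/k$. The set of $(i_1,\dots,i_k)$ consists of $A_{i_j}$ in the $j$th copy, for each $j$. Thinness is preserved, and the new distance is the average of the $k$ coordinate distances. With all other coordinates fixed, a 1-Lipschitz function has variance at most $\varepsilon^2/k^2$ in any one coordinate. By the Efron–Stein inequality, its variance is at most $\varepsilon^2/k$.

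(b) Round each number $n\mu(i)\ge1$ up or down to an integer $n_i$, so that $\sum_i n_i=n$. Give the set $A_i$ to $n_i$ vertices. As $n_i/n\le2\mu(i)$, the mean of any nonnegative function on $I$ at most doubles. Apply this to the indicator of $\omega\in A_i$ and to $(f-\mathbb E_\mu f)^2$, noting that a Lipschitz function is constant on vertices with the same set. □

**LEMMA 3.6.** *With the parameters of Theorem 2.1 and $N=L\log r$, there is an $(N,\varepsilon)$-system on $V$.*

**PROOF.** Put $q=\min\{r,L\}$. Since $L\ge\log n\ge\log r$, the number $q$ is large when $r_0$ is. Let $d$ be the largest power of two with $d^{C_1d}\le\sqrt q$, so that $d=\Omega(\log q/\log\log q)$. Theorem 3.1 gives a $(2N,C_1/\sqrt d)$-system of size $s\le2N\sqrt q$.

Suppose that $r\le L^4$. Then $\log q\ge\frac14\log r$, so $d=\Omega(\log r/\log\log q)$. Also $s\le2L\sqrt r\log r\le n$, so Lemma 3.5(b) gives the result.

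Suppose instead that $r>L^4$. Then $q=L$ and $s\le2L^{5/2}\le L^3$. Apply Lemma 3.5(a) with $k=\lfloor\log n/(3\log L)\rfloor\ge1$. The new size is at most $n$, and $kd=\Omega(\log n/\log\log q)$. Lemma 3.5(b) again gives the result. □

### 3.3 Building the graph

**PROOF OF THEOREM 2.1.** Take the system of Lemma 3.6. For $C\ge1$ and large $r_0$, we have $\varepsilon\le1/4$ and $\varepsilon N\ge L$.

Fix two vertices $h_0,h_1$, and call the others *leaves*. For $W\subseteq V$, define a tree $G_W$ as follows. Leaves in $W$ are joined to $h_1$, and all other leaves to $h_0$, by edges of weight 1. The edge $h_0h_1$ has weight $K=\lceil3\varepsilon n\rceil+2$. The tree $G_\emptyset$ is a star of expansion 1. Our random graph is $G_U$, where $U$ is the hidden cut.

Routing a perfect matching $M$ in $G_W$ puts load 1 on each leaf edge and load at most $M(W)+2$ on $h_0h_1$. The congestion is therefore 1 whenever $M(W)\le3\varepsilon n$. The oracle for $G_W$ answers a query $(S,\alpha)$ in one of three ways.

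1. If $\alpha>1$, it returns the cut consisting of one fixed leaf. This is legal because that leaf cannot send its unit of flow, and its expansion is $1<\alpha$.
2. If $\alpha\le1$ and $M_S(W)\le3\varepsilon n$, it returns the matching $M_S$ of Lemma 3.2.
3. Otherwise it returns any legal answer.

The third case never occurs for $G_\emptyset$.

Fix the random choices of the algorithm and run it on $G_\emptyset$. It queries at most $T$ bisections $S_t$ and outputs a cut $Q$. By complementing, assume that $h_1\in Q$. None of these sets depends on $U$. Apply Lemma 3.3 to each $M_{S_t}$, and Lemma 3.4 to $\emptyset$, $V$ and $Q$. Except with probability

$$Te^{-\varepsilon N}+12/N\le1/n+12/N=O(1/\log n),$$

we have

$$M_{S_t}(U)\le3\varepsilon n\ \text{ for all }t,\qquad n/4\le|U|\le3n/4,\qquad|U\triangle Q|\ge n/4.$$

Assume that these hold. By induction on $t$, the run on $G_U$ receives the same answers as the run on $G_\emptyset$, so it also outputs $Q$. Cutting only the edge $h_0h_1$ shows that $\phi(G_U)\le K/(n/4-1)\le15\varepsilon$.

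If $h_0\in Q$, then $\overline Q$ consists of leaves and $\phi(Q)\ge1$. If $h_0\notin Q$, then $Q$ cuts the edge $h_0h_1$ and the edge of every leaf in $U\triangle Q$. Its weight is at least $K+n/4-2\ge n/4$, so $\phi(Q)\ge1/2$. □

The procedure CUTORFLOW of [11] takes $1/\alpha$ to be an integer, so case 1 does not arise there. View $h_0h_1$ as $K$ parallel edges and give each crossing pair its own edge. Each answer in case 2 is then a path decomposition of an integral maximum flow. The theorem thus covers that procedure, for a suitable choice of flows and decompositions.

### 3.4 Vertex capacities

The proof above lets the oracle choose short matchings. With vertex capacities, the graph itself can force all flows to be short, including multicommodity flows.

**COROLLARY 3.7.** *With the parameters of Theorem 2.1, there is a graph on $V$ with the following properties.*

- *Any two disjoint sets of at least $n/10$ vertices are joined by an edge. In particular, balanced vertex separators have size $\Omega(n)$.*
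- *Take any $T$ multicommodity flows, each loading every vertex by at most 1, endpoints included. Some cut with both sides of size at least $n/4$ separates at most $33\varepsilon n$ demand in every one of them.*

**PROOF.** Take the system of Lemma 3.6, and join $u$ and $v$ when $D(u,v)\le11\varepsilon$. If two such sets $P,P'$ had no edge between them, the 1-Lipschitz function $\min\{D(\cdot,P),11\varepsilon\}$ would have variance at least $(11\varepsilon)^2/100>\varepsilon^2$.

The ends of a path with $j$ edges are at distance at most $11\varepsilon j$, and the total vertex capacity is $n$. So the demands of each flow form a fractional matching of length at most $11\varepsilon n$. By Lemmas 3.3 and 3.4, the cut $U$ works with positive probability. □

## 4. THE SET SYSTEMS

Let $\mathbb H$ be the hyperbolic plane of curvature $-1$, and give $\mathbb H^d$ the product Riemannian metric. We use quotients of $\mathbb H^d$ whose spectral gap is proportional to $d$, however large their volume is. The gap gives concentration, and the volume gives thinness.

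**LEMMA 4.1.** *For every power of two $d\ge2$ and every $v\ge1$, there is a closed connected manifold $X=\Gamma\backslash\mathbb H^d$, with $\Gamma\subset\mathrm{PSL}_2(\mathbb R)^d$, such that:*

*(a) $v\le\mathrm{vol}\,X\le v\,d^{O(d)}$;*

*(b) every nonidentity element of $\Gamma$ moves every point by at least 2;*

*(c) the least positive eigenvalue of the Laplacian of $X$ is at least $3d/16$.*

### 4.1 Constructing the manifolds

Let $F$ be a totally real number field of degree $d$ and discriminant $\Delta$. For any nonempty set $\Sigma$ of finite primes of even cardinality, there is a quaternion division algebra over $F$ ramified exactly at $\Sigma$ [18, Chapter 14]. Let $\mathcal O$ be a maximal order in it, and let $\mathcal O^1$ be the group of elements of $\mathcal O$ of reduced norm 1. The real places of $F$ embed $\mathcal O^1$ in $\mathrm{SL}_2(\mathbb R)^d$. We use two classical results.

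**Volume formula** [18, Chapters 38 and 39]. The group $\mathcal O^1/\{\pm1\}$ acts discretely and cocompactly on $\mathbb H^d$, with covolume

$$2\pi^{-d}\,\zeta_F(2)\,\Delta^{3/2}\prod_{\mathfrak p\in\Sigma}(\mathrm N\mathfrak p-1).$$

**Eigenvalue bound.** Let $\Gamma=\{\gamma\in\mathcal O^1:\gamma-1\in\ell\mathcal O\}$ for a positive integer $\ell$. For every nonconstant joint eigenfunction of the $d$ coordinate Laplacians on $\Gamma\backslash\mathbb H^d$, *each* of the $d$ eigenvalues is at least $3/16$. This is the Gelbart–Jacquet bound [7], transferred by the Jacquet–Langlands correspondence [8]. The introduction of [9] reviews it, with a stronger constant.

**PROOF OF LEMMA 4.1.** Let $F$ be the maximal real subfield of the cyclotomic field of $4d$th roots of unity. It has degree $d$. The cyclotomic field has discriminant $(2d)^{2d}$, which is divisible by $\Delta^2$, so $\Delta\le(2d)^d$. Let $\Sigma$ consist of one prime above 2 and one above 3. Their norms are at most $2^d$ and $3^d$. Since $\zeta_F(2)\le\zeta(2)^d$, the covolume of $\mathcal O^1$ is at most $d^{O(d)}$.

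For $j\ge2$, put $\Gamma_j=\{\gamma\in\mathcal O^1:\gamma-1\in2^j\mathcal O\}$ and $X_j=\Gamma_j\backslash\mathbb H^d$. As $\mathcal O$ has rank $4d$ over $\mathbb Z$,

$$[\mathcal O^1:\Gamma_2]\le4^{4d},\qquad[\Gamma_j:\Gamma_{j+1}]\le2^{4d}. \tag{2}$$

Let $\gamma=1+2^j\beta\in\Gamma_j$ with $\beta\ne0$. Its reduced norm is $1=1+2^j\,\mathrm{trd}\,\beta+4^j\,\mathrm{nrd}\,\beta$. Its reduced trace is therefore

$$\mathrm{trd}\,\gamma=2-4^j\,\mathrm{nrd}\,\beta.$$

We are in a division algebra, so $\mathrm{nrd}\,\beta$ is a nonzero algebraic integer. Some real embedding gives it absolute value at least 1. In that coordinate, the trace of $\gamma$ has absolute value at least $4^j-2$. Thus $\gamma$ acts there as a hyperbolic isometry with translation length at least $2\,\mathrm{arccosh}(4^j/2-1)\ge j$.

This proves (b) and shows that $X_j$ is a manifold. It also shows that balls of radius less than $j/2$ embed in $X_j$, so $\mathrm{vol}\,X_j\to\infty$. Take the least $j\ge2$ with $\mathrm{vol}\,X_j\ge v$. Then (2) gives (a).

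The Laplacian of $X_j$ is the sum of the $d$ commuting coordinate Laplacians, and their joint eigenfunctions form a basis of $L^2(X_j)$. The eigenvalue bound gives (c). □

### 4.2 From a manifold to a system

**PROOF OF THEOREM 3.1.** Take $X$ from Lemma 4.1 with $v=18^dN$.

*The sets.* For $z\in\mathbb H$, let $\psi_z=a\max\{1-\mathrm{dist}(z,\cdot),0\}$, where the constant $a$ makes $\|\psi_z\|_2=1$. The difference $\psi_z-\psi_{z'}$ is supported on two unit discs and is bounded by $a\,\mathrm{dist}(z,z')$. Hence $\|\psi_z-\psi_{z'}\|_2\le C_0\,\mathrm{dist}(z,z')$ for an absolute constant $C_0$.

For $x\in\mathbb H^d$, let $\Psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_d}$. The numbers $t_i=\langle\psi_{x_i},\psi_{x'_i}\rangle$ lie in $[0,1]$, so

$$\|\Psi_x-\Psi_{x'}\|_2^2=2\Big(1-\prod_it_i\Big)\le\sum_i2(1-t_i)\le C_0^2\,\mathrm{dist}(x,x')^2.$$

By Cauchy–Schwarz, $\|\Psi_x^2-\Psi_{x'}^2\|_1\le2C_0\,\mathrm{dist}(x,x')$. Note that this constant does not depend on $d$.

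Push the probability density $\Psi_x^2$ forward to a density $p_x$ on $X$. Since $\Gamma$ acts by isometries in each coordinate, $p_x$ depends only on the image of $x$ in $X$. For $x\in X$, put

$$A_x=\{(y,t)\in X\times\mathbb R:\ 0<t<p_x(y)\}.$$

This set has measure 1. Pushing forward does not increase $L^1$ distance, so choosing nearest lifts gives

$$m(A_x\triangle A_{x'})=\|p_x-p_{x'}\|_1\le2C_0\,\mathrm{dist}_X(x,x'). \tag{3}$$

*The index set.* Let $\eta=1/\sqrt d$, and let $I$ be a maximal $\eta$-separated subset of $X$. Let $W_i$ be the Voronoi cell of $i\in I$, and put $\mu(i)=\mathrm{vol}\,W_i/\mathrm{vol}\,X$. The cell $W_i$ lies within distance $\eta$ of $i$ and contains the open ball of radius $\eta/2$ about $i$.

That ball is embedded, by Lemma 4.1(b). It contains a product of $d$ discs of radius $1/(2d)$, each of area at least $1/(2d^2)$. The size of the system is therefore at most $(2d^2)^d\,\mathrm{vol}\,X\le Nd^{O(d)}$.

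*Thinness.* Fix $(y,t)$ and a lift $\tilde y$ of $y$. If $(y,t)\in A_i$, then some lift of $i$ is within distance 1 of $\tilde y$ in every coordinate. So $W_i$ lies in the image of the product of the discs of radius 2 about the coordinates of $\tilde y$. Each disc has area $2\pi(\cosh2-1)<18$. These indices $i$ thus have total probability at most $18^d/\mathrm{vol}\,X\le1/N$.

*Concentration.* Let $f:I\to\mathbb R$ be 1-Lipschitz for $D$. By (3), it extends to the $2C_0$-Lipschitz function $g(x)=\min_i\{f(i)+2C_0\,\mathrm{dist}_X(x,i)\}$ on $X$. Under normalized volume, Lemma 4.1(c) gives

$$\mathrm{Var}\,g\le\frac{16}{3d}\,\mathbb E|\nabla g|^2\le\frac{64C_0^2}{3d}.$$

The function equal to $f(i)$ on $W_i$ has variance $\mathrm{Var}_\mu f$, and it differs from $g$ by at most $2C_0\eta$ everywhere. Hence $\sqrt{\mathrm{Var}_\mu f}\le7C_0/\sqrt d$. □

## 5. THE UPPER BOUND

The algorithm keeps a list of the cuts that no matching has yet crossed heavily. The next lemma supplies a query that shortens the list.

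**LEMMA 5.1.** *Let $2\le R\le n/32$, and put $\rho=C_2\sqrt{\log R}$ for a large constant $C_2$. Let $\mathcal U$ be a nonempty family of $k$-subsets of $V$, where $1\le k\le n/2$. There is a bisection such that every fractional perfect matching $M$ across it satisfies $M(U)\ge k/\rho$ for at least an $e^{-2\rho n/R}$ fraction of the sets $U\in\mathcal U$.*

**PROOF OF THEOREM 2.2.** For each $k\le n/2$, start with all $k$-subsets. Query the bisection of Lemma 5.1 with parameter $\alpha$. If the answer is a cut, output it. If it is a matching $M$, discard the sets with $M(U)\ge k/\rho$ and repeat.

There are at most $2^n$ sets, so the list is empty after at most $ne^{2\rho n/R}$ queries. If this happens for every $k$, then (1) gives $\phi(G)\ge\alpha/\rho$.

Take $R=\min\{C_3r^2,n/32\}$ for a large constant $C_3$, so that $\rho=O(\sqrt{\log r})$. If $R=C_3r^2$, then $2\rho/R\le1/r$. If $R=n/32$, then $e^{2\rho n/R}=e^{O(\sqrt{\log n})}=O(n)$. In both cases the total number of queries is $O(n^3e^{n/r})$. □

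### 5.1 Finding the bisection

We use the following special case of a theorem of Chang, Naor and Ren [4, Theorem 1]. It applies because the square root of an $\ell_1$ metric embeds isometrically in Hilbert space. Points at distance zero are identified and counted with multiplicity.

**THEOREM 5.2 ([4]).** *There are constants $\beta,\kappa,c>0$ with the following property. For every finite $\ell_1$ pseudometric $D$ and every $\tau>0$, there is a random nonempty set $Z$ such that, whenever $D(x,y)\ge\tau$,*

$$\Pr\Big[x\in Z\ \text{ and }\ D(y,Z)\ge\frac{\beta\tau}{\sqrt{1+\log|B(y,\kappa\beta\tau)|}}\Big]\ge c.$$

*Here $B(y,t)$ is the closed ball of radius $t$ about $y$.*

**PROOF OF LEMMA 5.1.** Put $p=k/n$. Let $\mu$ be uniform on $\mathcal U$, and let $\chi\in\{0,1\}^V$ be the indicator vector of $U$.

*Removing correlations.* Choose a distribution $\nu$ on $\mathcal U$ that maximizes

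$$\|\mathbb E_\nu\chi\|_2^2-Rp\cdot\mathrm{KL}(\nu\|\mu).$$

The maximum is nonnegative and the first term is at most $k$, so $\mathrm{KL}(\nu\|\mu)\le n/R$.

Let $h$ have mean 0 and variance 1 under $\nu$. Along the distributions $(1+th)\nu$, the objective has second derivative $2\|\mathbb E_\nu h\chi\|_2^2-Rp$ at $t=0$. This cannot be positive, so

$$\sum_u(\mathbb E_\nu\,h\chi_u)^2\le Rp/2. \tag{4}$$

*Finding a Lipschitz function.* Let $D(u,v)=\mathbb E_\nu|\chi_u-\chi_v|$. We claim that some $f$, 1-Lipschitz for $D$, satisfies

$$\sum_v|f(v)-a|\ge2k/\rho\quad\text{for every real }a. \tag{5}$$

The function $p_v=\mathbb E_\nu\chi_v$ is 1-Lipschitz and has average $p$. Call $v$ *typical* if $p/2\le p_v\le3p/2$. If at most half of the vertices are typical, then $\sum_v|p_v-p|\ge k/4$. Since $n|a-p|\le\sum_v|p_v-a|$, we get $\sum_v|p_v-a|\ge k/8$. This proves (5) in that case.

Now assume that more than half of the vertices are typical, and let $y$ be one of them. The variance $\sigma^2=p_y(1-p_y)$ is at least $p/8$. Take $h=(\chi_y-p_y)/\sigma$. For every $u\in B(y,p/32)$, Cauchy–Schwarz gives

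$$\mathbb E_\nu\,h\chi_u\ge\sigma-\sqrt{D(u,y)}\ge\sigma/2.$$

By (4), we conclude that $|B(y,p/32)|\le16R\le n/2$.

Apply Theorem 5.2 with $\tau=p/(32\max\{1,\kappa\beta\})$, and put $f=D(\cdot,Z)$. At least $n^2/4$ ordered pairs $(x,y)$ have $y$ typical and $D(x,y)\ge\tau$. So for some outcome of $Z$,

$$\sum_{x,y}|f(x)-f(y)|\ge\frac{n^2}4\cdot\frac{c\beta\tau}{\sqrt{1+\log(16R)}}=\Omega\Big(\frac{nk}{\sqrt{\log R}}\Big).$$

The left side is at most $2n\sum_v|f(v)-a|$ for every $a$. This proves (5) when $C_2$ is large enough.

*The query.* Let $S$ consist of the $n/2$ vertices with the smallest values of $f$, and let $a$ lie between the two halves. Every fractional perfect matching $M$ across $S$ satisfies

$$\mathbb E_\nu M(U)=\sum_{\{u,v\}}M_{uv}D(u,v)\ge\sum_v|f(v)-a|\ge2k/\rho.$$

Since $M(U)\le k$, the event $\mathcal E=\{M(U)\ge k/\rho\}$ has $\nu(\mathcal E)\ge1/\rho$. The data processing inequality gives $\mathrm{KL}(\nu\|\mu)\ge\nu(\mathcal E)\log(1/\mu(\mathcal E))-\log2$. Therefore

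$$\log(1/\mu(\mathcal E))\le\rho\,(n/R+\log2)\le2\rho n/R.\qquad\square$$

## 6. CONCLUSIONS

Against a worst-case flow routine, raising the number of black-box flows from $n^5$ to $\exp(n^{0.99})$ improves the best ratio by a factor of at most $O(\sqrt{\log\log n})$. A substantially better partitioning algorithm of subexponential cost must learn more about the graph than the matchings and cuts that an arbitrary flow routine returns.

The factor $\sqrt{\log\log\min\{r,L\}}$ between our bounds remains open. We also leave open whether polylogarithmically many black-box flows can embed the complete graph within a factor $O(\log n)$ of the optimal congestion, a question raised in [11].
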